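\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\Pe{\overline{P_e}}
\def\C{\mathcal{C}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Recursive turbo codes reach the Shannon limit under MAP decoding
exactly when the free distance of their constituent diverges.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the rate $1/3$ turbo codes made of two copies of a recursive
convolutional code and a uniformly random permutation. Montanari and Sourlas
found that these codes have a phase in which the error probability per bit
vanishes, with a threshold that depends on the convolutional code. We prove
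that, under optimal (MAP) decoding, this threshold tends to the Shannon limit
along a sequence of convolutional codes if and only if their free distance
tends to infinity. The result is uniform over binary-input memoryless symmetric
channels, and the generating polynomials need not be random. We also prove that
for large free distance the transition on the Gaussian channel is of first
order. No claim is made about iterative decoding.
\end{abstract}

\section{Introduction.}

Turbo codes \cite{BGT} owe their fame to working close to the Shannon limit.
Montanari and Sourlas \cite{MS} described them as two disordered spin chains
coupled through a permutation. With the replica method they found a no-error
phase, and they observed that its threshold changes with the generating
polynomials and falls short of Shannon's value. They also asked whether the
transition can be of first order. The stability of the no-error phase was
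worked out in \cite{M}.

This leaves a basic question. Can the threshold of the original construction be
brought all the way to the Shannon limit, and if so, by which polynomials? In
this paper we answer it for optimal decoding. The only thing that matters is
the free distance of the constituent code.

Let us first fix the setting. Bits are elements of $\F_2$, and a sequence of
bits is identified with a polynomial in $x$. We write $|f|$ for the number of
nonzero coefficients of $f$. Logarithms are in base $2$ and $h$ is the binary
entropy. A convolutional code is given by two coprime polynomials $g_1,g_2$
with constant term $1$. It is \emph{recursive} if $g_1\ne1$, and its \emph{free
distance} is
\begin{equation}
d=\min_{f\ne0}\,\bigl(|fg_1|+|fg_2|\bigr).
\end{equation}
Given a permutation $P$ of $N$ objects, the turbo code sends a uniformly
distributed message $u\in\F_2^N$ as three streams of $N$ bits,
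\begin{equation}
u,\qquad \frac{g_2}{g_1}\,u \bmod x^N,\qquad \frac{g_2}{g_1}\,u^P \bmod x^N ,
\label{turbo}
\end{equation}
where $u^P$ is the permuted message. This is the code studied in \cite{MS}. A
common factor of $g_1$ and $g_2$ would cancel in Eq.(\ref{turbo}), so
coprimality is no restriction.

By a \emph{symmetric channel} we mean a binary-input memoryless symmetric
channel, and $\C$ denotes its capacity. The main examples are the binary
symmetric channel (BSC), the erasure channel, and the Gaussian channel with
inputs $\pm1$ and noise variance $w^2$. Let $\Pe$ be the error probability per
message bit of the maximum a posteriori (MAP) decoder, averaged over the noise
and over a uniformly random $P$. The limit $N\to\infty$ is always taken with
$g_1,g_2$ fixed.

\begin{theorem}\label{main}
{\rm(a)} For every $\varepsilon>0$ there is a $d_0$ such that
$\lim_{N\to\infty}\Pe=0$ for every recursive code with $d\ge d_0$, on every
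symmetric channel with $\C\ge\frac13+\varepsilon$.

{\rm(b)} Conversely, if $\Pe\to0$ for a code of free distance $d$ on a
symmetric channel, then
\[
\C\ \ge\ \frac13+\frac{3^{-d}}{6d^2}\,.
\]
\end{theorem}

Non recursive codes have no no-error phase on any noisy channel \cite{MS}. The
theorem therefore classifies the sequences of constituent codes whose
thresholds tend to the Shannon limit. An explicit one is
\begin{equation}
g_1=\sum_{i=0}^k x^{2^i-1},\qquad g_2=1,\qquad k\to\infty ,
\end{equation}
whose first member is code (a) of \cite{MS}. Two distinct shifts of $g_1$ share
at most one term, so $|fg_1|\ge k+2-|f|$ and $d=k+2$.

Every rate $R$ between $1/3$ and $1$ is covered as well. Transmit each of the
$3N$ bits independently with probability $1/(3R)$, the choice being known to the
receiver. This amounts to a symmetric channel of capacity $\C/(3R)$, so that
$\Pe\to0$ whenever $\C>R$ and $d$ is large enough.

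Our second result concerns the order of the transition.

\begin{theorem}\label{first}
For every recursive code whose free distance exceeds an absolute constant there
is a $w_c>0$ such that, on the Gaussian channel, $\Pe\to0$ for $w<w_c$, while
$\limsup_{N}\Pe\ge10^{-4}$ for every $w>w_c$.
\end{theorem}

The average over permutations goes back to Benedetto and Montorsi \cite{BM},
and Jin and McEliece \cite{JM} used it to prove that a no-error phase exists at
low enough noise. MAP thresholds of particular codes have been estimated by the
area theorem \cite{MUMR,MLG}. With repetition and spatial coupling, modified
turbo codes are known to achieve the capacity of the erasure channel
\cite{QWYG}. For a single convolutional code, capacity is reached by choosing
the polynomials at random \cite{SF}. We know of no published proof that the
threshold of the ensemble (\ref{turbo}) tends to the Shannon limit along an
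explicit sequence of codes.

The proof has two parts. In Sec.\ref{conv} we show that a single chain of large
free distance has, on the erasure channel, nearly the entropy of a random code.
As in Kudekar et al.\ \cite{KKMPSU}, we combine the area theorem with a result
on Boolean functions. Their argument relies on a large symmetry group, whereas
a chain has only translations; we exploit instead the fact that $\Z$ is ordered
and commutative. An inequality of Samorodnitsky \cite{Sam,HSS} then bounds the
partition function of the chain without disorder. Good behavior on the erasure
channel does not in general carry over to other channels (see \cite{Bhat} for
block errors). In Secs.\ref{tur} and \ref{ann} we show that the random
permutation supplies what is missing.

Throughout, $\hat u$ denotes a message drawn from the posterior distribution,
that is, from the Boltzmann weight at the Nishimori temperature. Given $P$ and
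the channel output, $u$ and $\hat u$ are independent and have the same law.
Hence
\begin{equation}
\Pe\ \le\ \frac1N\,\E\,|u+\hat u|\ \le\ 2\Pe .
\label{sample}
\end{equation}

\section{Convolutional codes.}
\label{conv}

The words of the constituent code are the pairs
$(u,v)=(g_1\sigma,g_2\sigma)\bmod x^N$, where $\sigma\in\F_2^N$ is the register
sequence. Erase each bit of $u$ with probability $\lambda_1$ and each bit of
$v$ with probability $\lambda_2$, independently. Let $H_N(\lambda_1,\lambda_2)$
be the mean dimension of the space of words supported on the erased positions.

Erasing one more position raises this dimension by one if the bit is not
determined by the other unerased bits, and leaves it unchanged otherwise. So
$\partial H_N/\partial\lambda_m$ is the sum, over the $N$ positions of stream
$m$, of the probability of the first alternative. In particular it lies in
$[0,N]$ and is nondecreasing. This is the area theorem \cite{AKB}, and we shall
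use it for several rank functions.

\begin{proposition}\label{erasure}
For every $\varepsilon>0$ there is a $d_1$ with the following property. If
$d\ge d_1$ and $N$ is large enough (depending on the code), then for all
$\lambda_1,\lambda_2\in[0,1]$
\begin{equation}
H_N(\lambda_1,\lambda_2)\le
N\bigl[(\lambda_1+\lambda_2-1)_++\varepsilon\bigr].
\label{ideal}
\end{equation}
\end{proposition}

Fix $0<\gamma<1$, put $\rho_m=1-\lambda_m$, and assume
$\rho_1+\rho_2\ge1+\gamma$. We shall show that $\limsup H_N/N\le\gamma$ as soon
as $d$ is large in terms of $\gamma$ alone. The functions $H_N/N$ are
$1$-Lipschitz in each variable, so this gives Eq.(\ref{ideal}), uniformly in
$\lambda_1,\lambda_2$, with $\varepsilon=3\gamma$.

It is convenient to work on the infinite chain. Let $V$ be the space of finite
linear forms in the variables $\sigma_i$, $i\in\Z$. A \emph{site} is a pair
$j=(i,m)\in\Z\times\{1,2\}$. We call $i$ its time, put $\rho_j=\rho_m$, and
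identify $j$ with the form $(g_m\sigma)_i\in V$. The span of a set $S$ of sites
is written $\<S\>$. Give the sites independent labels $\xi_j$, uniform in
$[0,1]$, and let
\[
S(t)=\{j:\ \xi_j\le t\rho_j\},\qquad 0\le t\le1 .
\]
Thus $S(1)$ is the set of unerased sites. Finally put
\[
t_0=1-\gamma/4,\qquad I=[\,1-\gamma/8,\ 1-\gamma/16\,].
\]
We need three elementary facts.

\begin{enumerate}
\item[(i)] \emph{Fewer than $d$ sites are always linearly independent.}
Identifying $\sigma_i$ with $x^{-i}$, a relation between sites reads
$f_1g_1+f_2g_2=0$ with Laurent polynomials $f_1,f_2$. By coprimality
$(f_1,f_2)=(fg_2,fg_1)$, so a nontrivial relation has at least $d$ terms.

\item[(ii)] Call $i$ a \emph{pivot} of a subspace of $V$ if $\sigma_i$ is the
last variable of one of its nonzero forms. A subspace of finite dimension $k$
has exactly $k$ pivots. Let $\kappa$ be the probability that $i$ is not a pivot
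of $\<S(1)\>$; it does not depend on $i$. A pivot of an intersection is a pivot
of both spaces. So for every fixed finite-dimensional $F\subset V$,
\begin{equation}
\E\dim\bigl(F\cap\<S(1)\>\bigr)\le(1-\kappa)\dim F .
\label{pivot}
\end{equation}
Moreover $\limsup H_N/N\le\kappa$. Indeed, the probability that $i$ is a pivot
of the span of the unerased sites with times in $[i-L,i+L]$ tends to $1-\kappa$
as $L\to\infty$. Away from the two ends, each such $i$ contributes one to the
rank of the unerased forms of the finite chain.

\item[(iii)] Let $e(t)=\sum_m\rho_m\Pr\{(0,m)\in\<S(t)\setminus\{(0,m)\}\>\}$.
The mean rank of the sites of $S(t)$ with times in $[1,N]$ is at most $N+O(1)$,
and its derivative is at least $N(\rho_1+\rho_2-e(t))$. Hence
$\int_0^1e\ge\gamma$. Since $e\le2$,
\begin{equation}
\int_0^{t_0}e(t)\,dt\ \ge\ \gamma/2 .
\label{area}
\end{equation}
\end{enumerate}

By (iii), many sites are determined by the others, and by (i) this cannot be
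explained by relations inside a set of bounded size. We shall deduce that some
\emph{fixed} subspace is almost entirely determined. By Eq.(\ref{pivot}) this
forces $\kappa$ to be small.

We use Friedgut's junta theorem \cite{Fr}, in the form given in
\cite[Sec.~10.3]{OD}. Let $\omega_1,\dots,\omega_M$ be i.i.d.\ variables with
finitely many values, each of probability at least $\beta$. Suppose that the
probabilities that resampling $\omega_i$ changes the indicator of a given event
sum to at most $J$. Then the event coincides, up to probability $\delta$, with
an event that depends on a number of variables bounded in terms of
$\beta,J,\delta$.

\begin{lemma}\label{junta}
Let $\delta>0$, $A\subset\Z$ and $\phi\in V$. Let $\mathcal E(\theta)$ be the
event that $\phi$ is spanned by the sites of $S(\theta)$ with times outside
$A$. There is a set $T\subset\Z$, of size bounded in terms of $\gamma$ and
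$\delta$, such that resampling all labels at times outside $T$ changes the
indicator of $\mathcal E(\theta)$ with probability at most $\delta$, on average
over $\theta\in I$.
\end{lemma}

\begin{proof}
Let $n=\lceil6/\delta\rceil$. First restrict the sites to a finite window, so
large that the event is changed with probability at most $1/n$ on average over
$\theta$. Cut $I$ into $n$ equal intervals $I_k$, and let $\Delta_k$ be the
increase of $\Pr(\mathcal E(\theta))$ on $I_k$. Then $\sum_k\Delta_k\le1$, and
each $I_k$ contains a point $\theta_k$ at which
\[
\sum_j\rho_j\,\Pr\{j\mbox{ is pivotal}\}
=\frac{d}{d\theta}\Pr(\mathcal E(\theta))\le n/|I| .
\]
Here $\rho_j\ge\gamma$. Let $\omega_i$ record which of the two sites at time
$i\notin A$ belong to $S(\theta_k)$. Its four values have probabilities bounded
below in terms of $\gamma$. Friedgut's theorem gives a set $T_k$ of times, of
bounded size, which determines $\mathcal E(\theta_k)$ up to probability $1/n$.
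Take $T=\bigcup_kT_k$. For $\theta\in I_k$, resampling changes the restricted
event with probability at most $2\Delta_k+2/n$. The average of this bound is at
most $4/n$, and removing the window adds at most $2/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{erasure}]
By (ii) it is enough to prove $\kappa\le\gamma$. Put
$n_0=\lceil8/\gamma\rceil$ and $\eta=\gamma^2/(16n_0+20)$.

\emph{Step 1. Choice of two regions.} For a finite $B\subset\Z$, let
$S^B(t,\theta)$ agree with $S(t)$ at the times in $B$ and with $S(\theta)$ at
all other times. Define
\[
\Psi(B)=\avg_{\theta\in I}\int_0^{t_0}\sum_m\rho_m
\Pr\bigl\{(0,m)\in\<S^B(t,\theta)\setminus\{(0,m)\}\>\bigr\}\,dt .
\]
It lies in $[0,2]$, and it decreases when $B$ grows, because $t<\theta$. Let
$\psi(K)$ be its infimum over $|B|\le K$.

To a set $B$ with $|B|\le K$ we attach sets $A\subset A'$. Let $B_k$ be the set
of sums of $k$ elements of $B\cup\{0\}$. Since $|B_k|\le(k+1)^K$, there is a
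$k$, bounded in terms of $K$ and $\eta$, with $|B_{k+1}|\le(1+\eta)|B_k|$. Put
$A=B_{k+1}$. Then
\begin{equation}
i+B\subset A\quad\mbox{for all but at most $\eta|A|$ of the $i\in A$.}
\label{folner}
\end{equation}
Apply Lemma \ref{junta} with $\delta=\eta4^{-|A|}$ to each of the at most
$4^{|A|}$ forms spanned by the sites with times in $A$. Let $A'$ be the union of
$A$ and of the resulting sets $T$. Then $|A'|\le K'$, where $K'\ge K$ depends
only on $K$ and $\gamma$.

Now iterate the map $K\mapsto K'$, starting from $K=1$. Within
$\lceil2/\eta\rceil$ steps we meet a $K$ with $\psi(K)-\psi(K')\le\eta$. Choose
$B$ with $|B|\le K$ and $\Psi(B)\le\psi(K)+\eta$, and take the corresponding
$A$ and $A'$. Then
\begin{equation}
\Psi(B)-\Psi(A'-i)\le2\eta\qquad\mbox{for every }i\in\Z .
\label{stable}
\end{equation}
These sets depend on the code, but their sizes are bounded in terms of $\gamma$
alone. We may therefore assume that $d>2|A|$.

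\emph{Step 2. What the outside knows about $A$.} Let $X(t)$ be the part of
$S(t)$ with times in $A$. For a set $O$ of sites with times outside $A$, put
\[
D(O)=\<X(t_0)\>\cap\<O\> .
\]
By (i) the sites of $X(t_0)$ are linearly independent. So $\dim D(O)$ equals
$|X(t_0)|$ minus the rank of $X(t_0)$ in $V/\<O\>$. If $O$ is independent of
the labels at times in $A$, differentiation gives
\begin{equation}
\E\dim D(O)=\int_0^{t_0}\sum_{j\in A\times\{1,2\}}\rho_j\,
\Pr\bigl\{j\in\<O\cup X(t)\setminus\{j\}\>\bigr\}\,dt .
\label{dimD}
\end{equation}
Let $M_t$ be the part of $S(t)$ with times in $A'\setminus A$, and $O_t$ the
part with times outside $A'$. By Eqs.(\ref{area}) and (\ref{dimD}), for
$\theta\in I$,
\begin{equation}
\E\dim D(M_\theta\cup O_\theta)\ \ge\ \gamma|A|/2 .
\label{large}
\end{equation}
Next consider the loss caused by thinning the middle region,
\[
\Lambda_\theta=\E\dim D(M_\theta\cup O_\theta)-\E\dim D(M_{t_0}\cup O_\theta).
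\]
Express both terms by Eq.(\ref{dimD}) and average over $\theta$. A time $i$
with $i+B\subset A$ contributes at most $\Psi(B)$ to the first term. Every time
$i\in A$ contributes at least $\Psi(A'-i)$ to the second. Eqs.(\ref{folner})
and (\ref{stable}) thus give
\begin{equation}
\avg_{\theta\in I}\Lambda_\theta\le4\eta|A| .
\label{loss}
\end{equation}

\emph{Step 3. This knowledge hardly depends on the sample.} Use the metric
$\dist(F,F')=\dim(F+F')-\dim(F\cap F')$ on subspaces. Let $M'_t,O'_t$ be built
from an independent copy of the labels outside $A$, while $X(t_0)$ is kept. Put
\[
D=D(M_\theta\cup O_\theta),\qquad D'=D(M'_\theta\cup O'_\theta).
\]
We pass from $D$ to $D'$ in four moves.

First replace $M_\theta$ by $M_{t_0}$. The mean distance travelled is
$\Lambda_\theta$.

Next replace $M_{t_0}$ by $M'_{t_0}$ in $n_0$ steps, each site switching from
its old label to its new one at an independent uniformly chosen step. Every
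intermediate set has the law of $M_{t_0}$. The union of two consecutive sets
contains the sites $j$ independently, with probabilities at most
$\rho_jt_0(1+1/n_0)\le\rho_j\theta$. The subspace attached to this union
contains the two consecutive subspaces, and by monotonicity its mean dimension
exceeds theirs by at most $\Lambda_\theta$. So each step costs at most
$2\Lambda_\theta$.

Then replace $M'_{t_0}$ by $M'_\theta$, which costs $\Lambda_\theta$.

Finally replace $O_\theta$ by $O'_\theta$. By the choice of $A'$, this changes
the subspace with probability at most $\eta$ on average over $\theta$, and the
distance never exceeds $2|A|$. Altogether, by Eq.(\ref{loss}),
\begin{equation}
\avg_{\theta\in I}\E\dist(D,D')\le(8n_0+10)\,\eta|A| .
\label{close}
\end{equation}

\emph{Step 4. Conclusion.} The space $D'$ is independent of the set
$M_\theta\cup O_\theta$, and this set is stochastically smaller than $S(1)$.
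Eq.(\ref{pivot}), applied conditionally on $D'$, and Eq.(\ref{large}) give
\[
\E\dist(D,D')\ \ge\ \E\bigl[\dim D'-\dim(D'\cap\<M_\theta\cup O_\theta\>)\bigr]
\ \ge\ \kappa\gamma|A|/2 .
\]
Comparison with Eq.(\ref{close}) yields $\kappa\le\gamma$.
\end{proof}

The error term in Eq.(\ref{ideal}) does not vanish as $N\to\infty$. To obtain an
error probability which is exactly zero in the limit we need a better bound at
small $\lambda_1$. This is the one place where recursiveness is used.

\begin{lemma}\label{quadratic}
There is an absolute constant $d_2$ such that, for a recursive code with
$d\ge d_2$,
\[
H_N(\lambda,0.85)\le\frac{\lambda^2N}{20}+o(N),
\qquad\mbox{uniformly in }0\le\lambda\le0.05 .
\]
\end{lemma}

\begin{proof}
The code is recursive, so $g_2/g_1=\sum_{k\ge0}x^{r_k}$ with infinitely many
exponents $r_0<r_1<\cdots$. The input bit $u_i$ enters the bits $v_{i+r_k}$. Let
$\pi(i)$ be the first of these positions which is not erased. The mean number of
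$i$ for which there is none is $o(N)$. Inputs with distinct values of $\pi$ have
linearly independent effects on the unerased part of $v$.

Let $n_l=|\pi^{-1}(l)|$. If $n_l>k$, then for some $k'\ge k$ the first $k'$
positions entered by the input $l-r_{k'}$ are all erased. Hence
$\Pr\{n_l>k\}\le0.85^k/0.15$, and $\E n_l^3\le C$ with an absolute constant
$C$.

Erase the inputs with probability $0.05$, and let $U$ be the set of inputs left
undetermined. By the area theorem and Proposition \ref{erasure}, for $d$ and $N$
large,
\[
\E|U|=0.05\,\frac{\partial H_N}{\partial\lambda_1}(0.05,0.85)
\le H_N(0.1,0.85)\le\varepsilon N .
\]
Now keep each input erasure with probability $20\lambda$, and let $U'$ be what
remains of $U$. A word supported on the remaining erasures has its input
supported on $U'$. The dimension of the space of such words is at most
$|U'|-|\pi(U')|$. Apart from the inputs without an image, this is at most the
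number of pairs in $U'$ with the same image. By the Cauchy--Schwarz inequality
the mean number of such pairs is at most
\[
(20\lambda)^2\,\E\sum_l n_l\,|U\cap\pi^{-1}(l)|
\le(20\lambda)^2\Bigl(\E|U|\cdot\E\sum_ln_l^3\Bigr)^{1/2}
\le400\sqrt{C\varepsilon}\,\lambda^2N .
\]
It remains to choose $\varepsilon$ small.
\end{proof}

We end this section with the inequality that turns erasure entropies into
bounds on ferromagnetic partition functions. It is due to Samorodnitsky
\cite{Sam}; see also \cite{HSS}. We need unequal weights, so we include the
proof.

\begin{lemma}\label{sam}
Consider a binary linear code and numbers $z_j\in[0,1]$. Erase each position $j$
independently with probability $\log(1+z_j)$. Then
$\log\sum_c\prod_jz_j^{c_j}$, the sum being over codewords, is at most the mean
dimension of the space of codewords supported on the erased positions.
\end{lemma}

\begin{proof}
As a function of one variable $z_j$, the sum is $Z_0(1+z_jy)$. Here
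$0\le y\le1$ by the first Griffiths inequality. With $\lambda=\log(1+z_j)$ we
have $1+z_jy\le(1+y)^\lambda$, because the right side is concave in $y$ and the
two sides agree at $y=0$ and $y=1$. So the mean logarithm of the sum can only
increase if $z_j$ is replaced by $1$ with probability $\lambda$ and by $0$
otherwise. Do this for every $j$ in turn.
\end{proof}

\section{Turbo codes.}
\label{tur}

We now couple two chains. If $\mathcal U_1,\mathcal U_2$ are sets of messages of
weight $k$, the mean number of $u\in\mathcal U_1$ with $u^P\in\mathcal U_2$ is
\cite{BM}
\begin{equation}
|\mathcal U_1|\,|\mathcal U_2|\Big/\binom Nk .
\label{uniform}
\end{equation}
A first consequence is that a small positive density of errors cannot occur.
Recall that the Bhattacharyya parameter of a channel with transition densities
$Q(y|0),Q(y|1)$ is $\int\sqrt{Q(y|0)Q(y|1)}\,dy$. It equals $2\sqrt{p(1-p)}$ for
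the BSC with flip probability $p$, and $e^{-1/(2w^2)}$ for the Gaussian channel.
Put $\alpha_0=2\cdot10^{-4}$.

\begin{lemma}\label{gap}
Let the code be recursive with $d\ge d_2$, and let the channel be symmetric with
Bhattacharyya parameter at most $0.8$. For every $\delta>0$,
\[
\Pr\{\delta N\le|u+\hat u|\le\alpha_0N\}\to0 .
\]
\end{lemma}

\begin{proof}
Let $c$ be a codeword. The posterior probability that the codewords of $u$ and
$\hat u$ differ by $c$ is at most the square root of the corresponding
likelihood ratio. Its mean is therefore at most $0.8^{|c|}$.

Let $Z_N(a,b)=\sum a^{|u|}b^{|v|}$, summed over the constituent code. Take
$k=\alpha N\le\alpha_0N$ and $a=2\sqrt\alpha$. Then
$\log(1+a)\le a/\ln2\le0.05$, and Lemmas \ref{quadratic} and \ref{sam} give
$\log Z_N(a,0.8)\le a^2N/8+o(N)=k/2+o(N)$. By Eq.(\ref{uniform}),
\[
\Pr\{|u+\hat u|=k\}\le\frac{\bigl(a^{-k}Z_N(a,0.8)\bigr)^2}{\binom Nk}
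\le(4\alpha)^{-k}\,2^{k+o(N)}\,\alpha^k=2^{-k+o(N)},
\]
uniformly in $k$. Sum over $k\ge\delta N$.
\end{proof}

Next we reduce all channels to one. Among symmetric channels of given capacity,
the BSC conveys the least information about any input \cite{Sas}. Kasai
\cite{Kas} recently used this fact in a similar way for MacKay--Neal codes.

\begin{lemma}\label{reduction}
If $\Pe\to0$ on the BSC with flip probability $p$, then $\Pe\to0$ on every
symmetric channel with $\C>1-h(p)$.
\end{lemma}

\begin{proof}
Write $X$ for the codeword and $Y$ for the output. All entropies are conditional
on $P$. A symmetric channel is equivalent to a BSC whose flip probability
$\varpi$ is random and known to the receiver. For an input bit equal to $1$ with
probability $y$, the mutual information is
$\E[h(y+\varpi-2y\varpi)-h(\varpi)]$. The expression in brackets is a convex
function of $h(\varpi)$ \cite{WZ}. At fixed capacity its mean is therefore
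smallest when $\varpi$ is constant.

Let $Y_{\sim j}$ denote all outputs but the $j$th. Since
$I(X;Y)=I(X;Y_{\sim j})+I(X_j;Y_j|Y_{\sim j})$, we may change the channel one
position at a time. By Fano's inequality $H(X|Y)=o(N)$ on the BSC. The same thus
holds on every symmetric channel of capacity at least $1-h(p)$.

Apply this to the given channel followed by erasures of probability $\delta$,
with $\delta>0$ small. The information about $X$ in the erased outputs, given
the others, is $o(N)$. By the chain rule, and the concavity of mutual
information in the input law, it is at least
$\delta\sum_jI(X_j;Y_j|Y_{\sim j})$. By concavity again, an input bit with law
$(y,1-y)$ has mutual information at least $2\C\min(y,1-y)$ with its output. So
the errors made in guessing each $X_j$ from $Y_{\sim j}$ have total probability
$o(N)$.
\end{proof}

The converse is an argument of Gallager's type \cite{Gal,SU}. It is valid for
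each permutation separately.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take a polynomial $f$ with $|fg_1|+|fg_2|=d$. The first two streams satisfy
$(fg_2)u+(fg_1)v=0 \bmod x^N$. This gives $N-O(1)$ parity checks of weight $d$,
each meeting fewer than $d^2$ of the others. We can select $N/d^2-O(1)$ disjoint
ones.

Consider $d$ independent uniform bits sent through the channel, and let $\tau_j$
be the posterior mean of the $j$th spin. We have
$\tau^2/2\le1-h(\frac{1-\tau}2)\le\tau^2$. The outputs therefore carry
information at least $\frac12\E\prod_j\tau_j^2\ge\C^d/2$ about the parity of the
bits. By the chain rule and the symmetry of the channel, $d$ bits which are
uniform on a linear code of even-weight words convey at most $d\,\C-\C^d/2$.
Hence
\[
I(X;Y)\le3N\C-\frac{N\C^d}{2d^2}+O(1).
\]
If $\Pe\to0$, the left side is $N-o(N)$. So $\C\ge1/3$, and
$3\C-1\ge3^{-d}/(2d^2)$.
\end{proof}

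\section{Annealed approach.}
\label{ann}

It remains to exclude error densities above $\alpha_0$ on the BSC. Define
$p_0\simeq0.173952$ by $h(p_0)=2/3$. We fix $p<p_0$ close to $p_0$ and put
$q=1-p$. We shall bound the mean number of codewords that compete with the
transmitted one, counting only typical pairs as in \cite{AJKMM}. The bounds of
Sec.\ref{conv} narrowly fail to reach $p_0$ if all positions of a stream receive
the same weight. We therefore let the weights depend on part of the noise.

Let $\nu$ be the pattern of flips, and let $c$ be the sum of the codewords of
$u$ and $\hat u$. Then $\nu+c$ has the same law as $\nu$. With probability
tending to one, both have weight $pN+o(N)$ in each stream. In each stream $c$
then has as many ones on flipped positions as on unflipped ones, up to $o(N)$.
Write this number as $pqsN$, with $0\le s\le1/q$. Thus $c$ has density $sq$ on
the flipped positions and $sp$ on the others. We keep the letter $s$ for the
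message stream, where $c$ has relative weight
\[
\alpha=2pqs ,
\]
and write $s_1,s_2$ for the two parity streams. Here and below, densities are
meant up to $o(1)$.

In each parity stream, \emph{mark} every flipped position, and mark every other
position independently with probability $p/q$. The marks are i.i.d.\ with
density $2p$. Given the marks, the flips are fair coins on the marked positions.
Given $\nu$, the marks are independent of $c$. So, with probability tending to
one, $c$ has density $s_m/2$ on the marked positions of stream $m$ and density
$s_mp$ on the unmarked ones.

Introduce the functions
\begin{align}
L(s)&=p\,h(sq)+q\,h(sp),\nonumber\\
K(s)&=p\,[\,2h(s/2)-h(sq)-h(sp)\,],\\
B(s)&=h(2pqs)-L(s)/2 .\nonumber
\end{align}
The function $L$ is strictly concave, with maximum $L(1)=h(p)$. By Stirling's
formula, a fixed word of weight $\alpha N$ has the above overlap with the noise
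in the message stream with probability $2^{-N[h(\alpha)-L(s)]+o(N)}$. Given the
marks, a fixed word with densities $s_m/2$ and $s_mp$ has the above overlap in
parity stream $m$ with probability $2^{-NK(s_m)+o(N)}$.

We now count the words of one chain. Choose $a,b\in(0,1]$. Give weight $a$ to
the inputs, weight $1$ to the marked parity positions, and weight $b$ to the
unmarked ones. Put
\[
\lambda_1=\log(1+a),\qquad\lambda_2=2p+(q-p)\log(1+b),\qquad
\mu=p(q-p)\log\frac1b .
\]
Lemma \ref{sam} bounds the logarithm of the partition function by a function of
the marks whose mean is $H_N(\lambda_1,\lambda_2)$. Changing one mark changes
this function by at most $1$. By the bounded differences inequality and
Proposition \ref{erasure}, it is at most
$N[(\lambda_1+\lambda_2-1)_++2\varepsilon]$, except with exponentially small
probability. We may assume this for both chains and for polynomially many pairs
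$(a,b)$. The logarithm of the number of words of chain $m$ with the prescribed
densities is then at most
\[
N\Bigl[(\lambda_1+\lambda_2-1)_++2\varepsilon+\alpha\log\frac1a+s_m\mu\Bigr]
+o(N).
\]
Given the marks, the permutation and the flips in the three streams are
independent. Combine the last bound with Eq.(\ref{uniform}) and with the three
overlap probabilities. The mean number of competitors with parameters
$s,s_1,s_2$ is at most $2^{N(2G+4\varepsilon)+o(N)}$, where
\begin{equation}
G=(\lambda_1+\lambda_2-1)_++\alpha\log\frac1a+
\max_{s'}\,[\,s'\mu-K(s')\,]-B(s).
\label{G}
\end{equation}

\begin{lemma}\label{negative}
If $p<p_0$ is close enough to $p_0$, one can choose $a,b$ as functions of
$s\in(0,1/q]$ so that $G<0$. Moreover $G$ stays away from zero when $s$ stays
away from zero.
\end{lemma}

\begin{proof}
We have
\[
K''(s)=\frac{p}{s\ln2}\Bigl[\frac{q}{1-sq}+\frac{p}{1-sp}-\frac{1}{1-s/2}\Bigr]
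\ge0,
\]
because $y/(1-sy)$ is convex in $y$. For $t\in[0,1]$ define $b_t$ by
$\mu=K'(t)$, that is,
\[
(q-p)\log\frac1{b_t}=1-h(p)+\log(1-t/2)-q\log(1-tq)-p\log(1-tp).
\]
The maximum in Eq.(\ref{G}) is then attained at $s'=t$, and equals
\[
\Phi_t=p\log\frac{(1-t/2)^2}{(1-tq)(1-tp)} .
\]
Define $a_t$ by $\lambda_1+\lambda_2=1$. The choice $(a_t,b_t)$ gives
$G=\ell_t(s)-B(s)$, where
\[
\ell_t(s)=\Phi_t+2pqs\log(1/a_t)
\]
is affine in $s$. We use four values of $t$. At $p=p_0$ the formulas give the
following numbers, rounded to four decimals.
\[
\begin{array}{c|ccc|cccc}
 & a_t & b_t & \Phi_t & s=0 & s=0.1 & s=0.2 & s=2/3\\ \hline
\ell_0      &0.1111&0.7017&0     &0&0.0911&      &      \\
\ell_{0.5}  &0.1848&0.5421&0.0121& &0.0822&0.1522&      \\
\ell_{0.85} &0.2992&0.3387&0.0663& &      &0.1664&0.3998\\
\ell_1      &0.3873&0.2106&0.1390& &      &      &0.4011\\ \hline
B           &      &      &      &0&0.1000&0.1711&0.4047
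\end{array}
\]
The strict inequalities $\ell_t<B$ in the last three columns persist for $p$
near $p_0$, and $\ell_0(0)=B(0)=0$ for every $p$.

Differentiating twice, we find that $B''(s)$ has the sign of
\begin{equation}
-2+(3-4pq)s-2pqs^2 .
\label{sign}
\end{equation}
This expression is increasing on $[0,1]$ and negative on $[0,2/3]$. So $B$ is
concave on $[0,2/3]$. The table then shows that $B$ lies strictly above $\ell_0$
on $(0,0.1]$, above $\ell_{0.5}$ on $[0.1,0.2]$, and above $\ell_{0.85}$ on
$[0.2,2/3]$.

For $s\ge2/3$ we take $b=b_1=p/q$. A direct computation gives
\begin{equation}
\Phi_1+\lambda_2=h(p).
\label{identity}
\end{equation}
Let $\alpha_*=a_1/(1+a_1)$ and $s_*=\alpha_*/(2pq)\simeq0.97$.

On $[2/3,s_*]$ take $a=a_1$. By Eq.(\ref{identity}),
\[
-G=B-\ell_1=1-h(p)-\tfrac12L(s)-D(\alpha\|\alpha_*),
\]
where $D(\cdot\|\cdot)$ is the binary relative entropy. At $s_*<1$ this function
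is positive and has negative derivative. By Eq.(\ref{sign}) it is first concave
and then convex. On the convex part it is therefore decreasing, hence positive.
By the table it is also positive at $2/3$, so it is positive on the concave
part as well.

On $[s_*,1/q]$ take $a=\alpha/(1-\alpha)$. This is allowed because
$\alpha\le2p<1/2$. Now $\lambda_1+\lambda_2\ge1$ and
$\lambda_1+\alpha\log(1/a)=h(\alpha)$, so that Eq.(\ref{identity}) gives
\[
G=h(p)-1+\tfrac12L(s)\le\tfrac12\,[\,3h(p)-2\,]<0 .
\]
The last inequality is Shannon's condition. On each of the five intervals $G$ is
continuous, which gives the final assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Choose $p<p_0$ so close to $p_0$ that Lemma \ref{negative} applies and that
$1-h(p)$ is smaller than the prescribed bound on the capacity. Then take the
$\varepsilon$ of Proposition \ref{erasure} so small that $2G+4\varepsilon$ is
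bounded by a negative constant for $\alpha\ge\alpha_0$. Let $d_0=\max(d_1,d_2)$.

There are only polynomially many values of the densities. Hence, with
probability tending to one, no codeword of input weight at least $\alpha_0N$ has
the densities that $c$ must have. So $\Pr\{|u+\hat u|\ge\alpha_0N\}\to0$. Since
$2\sqrt{pq}<0.76$, Lemma \ref{gap} and Eq.(\ref{sample}) give $\Pe\to0$ on this
BSC. Lemma \ref{reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
The quantity $\Pe$ is nondecreasing in $w$. Let $w_c$ be the supremum of the $w$
for which it tends to zero. By Theorem \ref{main}, $w_c>0$ for large $d$, and
$\frac12\log(1+1/w_c^2)\ge1/3$. Hence $e^{-1/(2w_c^2)}<0.75$. It suffices to
consider $w>w_c$ so close to $w_c$ that Lemma \ref{gap} applies.

Take $w_c<w'<w$. Along some subsequence of lengths, $\Pe$ stays away from zero
at noise $w'$. The derivative of $-H(u|Y,P)$ with respect to $1/w^2$ is
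proportional to the total mean square error \cite{GSV}. So at noise $w$ we have
$H(u|Y,P)\ge2\beta N$ along this subsequence, for some $\beta>0$.

This entropy is the mean of $-\log\Pr(u|Y,P)$, and we claim that the variance of
that variable is $O(N)$. For fixed $P$ it has bounded partial derivatives in the
$3N$ Gaussian noise variables, so the Gaussian Poincar\'e inequality applies.
Its mean over the noise changes by at most $1$ when $P$ is modified by a
transposition, because the two codes share a subcode of codimension at most one.
Exposing $P$ one value at a time proves the claim.

The same holds with $\hat u$ in place of $u$. So, with probability tending to
one, $\hat u$ has posterior probability at most $2^{-\beta N}$. Choose
$0<\delta<\alpha_0$ with $h(\delta)<\beta$. At most $2^{h(\delta)N}$ messages
lie within distance $\delta N$ of $u$, and therefore
$\Pr\{|u+\hat u|\le\delta N\}\to0$. By Lemma \ref{gap},
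$\Pr\{|u+\hat u|>\alpha_0N\}\to1$ along the subsequence. Eq.(\ref{sample}) gives
$\limsup\Pe\ge\alpha_0/2$.
\end{proof}

\section{Discussion.}

We have shown that two chains and one random permutation are enough to
communicate with vanishing bit error arbitrarily close to the Shannon limit.
Two properties of the chains are involved, and they play separate roles. A large
free distance brings the threshold to the Shannon limit, through Proposition
\ref{erasure}. Recursiveness turns a small error density into a vanishing one,
through Lemma \ref{quadratic}. Neither can be dropped, and nothing else about
the generating polynomials is needed.

Theorem \ref{first} shows that the first order scenario suggested in \cite{MS}
is the rule at large free distance. It does not decide the order of the
transition for the two small codes simulated there, which have $d=3$ and $d=5$.
The constant $10^{-4}$ has not been optimized.

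Our results concern the optimal decoder. They say nothing about the threshold of
the turbo decoding algorithm, or about block errors. The bound on
$d_0(\varepsilon)$ that comes out of the proof is enormous, because of the
iteration in Step 1 of Proposition \ref{erasure}. Theorem \ref{main}(b) only
requires $d$ of order $\log(1/\varepsilon)$, and it would be interesting to find
the true growth. It would also be interesting to treat rates below $1/3$, and
puncturing patterns which spare the message stream.

\begin{thebibliography}{99}

\bibitem{BGT} C.Berrou, A.Glavieux, and P.Thitimajshima. Proc.\ IEEE Int.\
Conf.\ Comm.\ (1993) 1064--1070.

\bibitem{MS} A.Montanari and N.Sourlas. {\it The statistical mechanics of turbo
codes}, arXiv:cond-mat/9909018.

\bibitem{M} A.Montanari. {\it Turbo codes: the phase transition},
arXiv:cond-mat/0003218.

\bibitem{BM} S.Benedetto and G.Montorsi. IEEE Trans.\ Inf.\ Theory {\bf 42}
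(1996) 409--428.

\bibitem{JM} H.Jin and R.J.McEliece. IEEE Trans.\ Inf.\ Theory {\bf 48} (2002)
1451--1461.

\bibitem{MUMR} C.M\'easson, A.Montanari, T.Richardson, and R.Urbanke. {\it
Maximum a posteriori decoding and turbo codes for general memoryless channels},
Proc.\ IEEE Int.\ Symp.\ Inf.\ Theory (2005).

\bibitem{MLG} S.Moloudi, M.Lentmaier, and A.Graell i Amat. {\it Spatially
coupled turbo-like codes}, arXiv:1604.07315.

\bibitem{QWYG} M.Qiu, X.Wu, J.Yuan, and A.Graell i Amat. {\it Generalized
spatially-coupled parallel concatenated codes with partial repetition},
arXiv:2201.09414.

\bibitem{SF} N.Shulman and M.Feder. IEEE Trans.\ Inf.\ Theory {\bf 46} (2000)
97--103.

\bibitem{KKMPSU} S.Kudekar, S.Kumar, M.Mondelli, H.D.Pfister,
E.\c{S}a\c{s}o\u{g}lu, and R.Urbanke. IEEE Trans.\ Inf.\ Theory {\bf 63} (2017)
4298--4316.

\bibitem{Sam} A.Samorodnitsky. {\it An upper bound on $\ell_q$ norms of noisy
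functions}, IEEE Trans.\ Inf.\ Theory {\bf 66} (2020) 742--748; and {\it An
improved bound on $\ell_q$ norms of noisy functions}, preprint (2020).

\bibitem{HSS} J.H\c{a}z{\l}a, A.Samorodnitsky, and O.Sberlo. {\it On codes
decoding a constant fraction of errors on the BSC}, Proc.\ STOC (2021).

\bibitem{Bhat} {\it A sharp Bhattacharyya entropy inequality for binary linear
codes}, arXiv:2612.21208.

\bibitem{AKB} A.Ashikhmin, G.Kramer, and S.ten Brink. IEEE Trans.\ Inf.\ Theory
{\bf 50} (2004) 2657--2673.

\bibitem{Fr} E.Friedgut. Combinatorica {\bf 18} (1998) 27--35.

\bibitem{OD} R.O'Donnell. {\it Analysis of Boolean Functions}, Cambridge
University Press (2014).

\bibitem{Sas} E.\c{S}a\c{s}o\u{g}lu. {\it Polar coding theorems for discrete
systems}, Ph.D.\ thesis, EPFL (2011).

\bibitem{Kas} K.Kasai. {\it MacKay--Neal codes achieve capacity under MAP
decoding}, arXiv:2610.10277.

\bibitem{WZ} A.D.Wyner and J.Ziv. IEEE Trans.\ Inf.\ Theory {\bf 19} (1973)
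769--772.

\bibitem{Gal} R.G.Gallager. {\it Low-Density Parity-Check Codes}, MIT Press
(1963).

\bibitem{SU} I.Sason and R.Urbanke. IEEE Trans.\ Inf.\ Theory {\bf 49} (2003)
1611--1635.

\bibitem{AJKMM} S.Aji, H.Jin, A.Khandekar, D.J.C.MacKay, and R.J.McEliece. {\it
BSC thresholds for code ensembles based on ``typical pairs'' decoding}, in {\it
Codes, Systems, and Graphical Models}, Springer (2001).

\bibitem{GSV} D.Guo, S.Shamai, and S.Verd\'u. IEEE Trans.\ Inf.\ Theory {\bf 51}
(2005) 1261--1282.

\end{thebibliography}
\end{document}
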